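\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\nopagebreak\ \rule{1ex}{0.8em}\par\medskip}
\DeclareMathOperator{\val}{value}
\newcommand{\opcost}{\textsc{Opcost}}
\newcommand{\lropcost}{\textsc{LR-Opcost}}
\newcommand{\bids}{\mathcal{B}}
\newcommand{\etal}{\textit{et al.}}

\title{A Term-by-Term Analysis of Opportunity Cost Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Akcoglu, Aspnes, DasGupta, and Kao
that their two \emph{opportunity cost algorithms} approximate a maximum weight
independent set of a directed acyclic graph within its \emph{directed local
independence number} $\beta$, and that this ratio is tight on every such graph.
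The values that the algorithms compute, negative ones included, express the
weight of any set exactly as a sum with one term per node, and the ratio holds
for each term separately. The quantities are those of earlier proofs, but the
argument needs no induction on the recursion, no linear program, and no
intermediate bound between the output and the optimum. The same comparison
gives the known ratios for auctions with budget constraints.
\end{abstract}

\section{Introduction}
\label{section-intro}

In a combinatorial auction, each bid offers a price for a bundle of objects,
and the auctioneer looks for disjoint bundles of largest total price. If we
join two bids whenever their bundles meet, her task is to find a maximum weight
independent set in the resulting \emph{bid graph}. This is $NP$-hard, but good
approximations are available when the bids can be put in a favorable order.

Suppose that the bids are ordered, and that each edge points from the earlier
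bid to the later one. Let $\beta$ be the largest size of an independent set
drawn from one node and its successors. The main theorem of Akcoglu \etal{}
\cite[Theorem~3]{AADK} says that two algorithms, \opcost{} and \lropcost{},
have approximation ratio $\beta$, and that this bound is tight. Both algorithms
first assign each bid a \emph{value}, by deducting from its price the positive
values of earlier conflicting bids, and then choose winners in reverse order.
They descend from the scheduling algorithms of Berman and DasGupta \cite{BD}
and Bar-Noy \etal{} \cite{BBFNS}. The case $\beta=1$ goes back to Frank's
algorithm for chordal graphs \cite{Frank}.

We know of two kinds of proof. Akcoglu \etal{} analyze \lropcost{} by induction
on its recursion, using the Local Ratio Lemma of Bar-Yehuda and Even \cite{BE},
and pass to \opcost{} through a theorem that the two outputs agree. Ye and
Borodin \cite{YB} give a direct proof, which Halld\'orsson
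\cite[Appendix~A]{Halldorsson} presents in a more general setting. It is the
simplest proof we know of and the closest to ours. It keeps the bids of
positive value on a stack and makes two estimates: the output is worth at least
the total value of the stack, and the optimum is worth at most $\beta$ times
that total. Chekuri and Quanrud \cite[Appendix~A]{CQ} interpret the stacked
values as a solution to a dual linear program. Ghaffari and Wajc \cite{GW} give
duality and charging proofs for the analogous matching algorithm, and
Bar-Yehuda and Rawitz \cite{BR} relate the local ratio and primal-dual methods
in general.

In this paper, we keep the negative values as well as the positive ones. The
sale of a dining set shows why this helps. Carol offers \$5 for the table and
chairs together, Dan then offers \$7 for the table, and Erin offers \$3 for the
chairs. Here $\beta=2$, the values are $5$, $2$, and $-2$, and the vector of
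prices is
\[
(5,7,3)=5\cdot(1,1,1)+2\cdot(0,1,0)-2\cdot(0,0,1).
\]
The algorithms sell to Dan alone and collect $5+2-0$. Selling to Dan and Erin
would collect $10+2-2$. Each term of the second sum is at most twice the
matching term of the first.

In Section~\ref{section-simple} we show that this always happens, and that is
the whole proof of the ratio. In the stack proof, the stacked values account
for the weight of a stacked bid exactly but only bound the weight of any other
bid, and the output and the optimum each get a summation argument of their own.
With the negative values kept, one identity covers every set. The stack total
and the two estimates through it give way to a check of a single term. The same
check serves both algorithms, so we also do without the theorem that their
outputs agree, which in fact fails in the presence of ties.

The earlier proofs are already short, and what we claim is a more economical
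argument, not a new technique. Our identity is the weight decomposition of
\cite{BE,BBFNS,AADK} written out all at once with its remainder, its positive
coefficients are the stacked values of \cite{YB}, and the example showing
tightness is that of \cite{AADK}. No result from these papers is assumed.

In Section~\ref{section-budget} we apply the same comparison to the budget
constraints studied in \cite{AADK}. Section~\ref{section-open} closes with two
questions.

\section{Simple combinatorial auctions}
\label{section-simple}

Let $G=(V,E)$ be a finite, nonempty directed acyclic graph with real node
weights $w$. For a function $f$ on $V$ and a set $X\subseteq V$, we write
$f(X)=\sum_{u\in X}f(u)$. If there is an edge $v\to u$, then $u$ is a
\emph{successor} of $v$ and $v$ is a \emph{predecessor} of $u$. A set is
\emph{independent} if no edge joins two of its nodes. Let $\Gamma(v)$ consist
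of $v$ and its successors. The \emph{directed local independence number}
$\beta$ is the largest size of an independent set contained in some
$\Gamma(v)$.

We first recall the two algorithms of \cite{AADK}.

\subsection{The opportunity cost algorithm}

\opcost{} makes two passes over $G$.
\begin{enumerate}
\item[OC1] In topological order, set
\begin{equation}
\label{eqn-value}
\val(u)=w(u)-\sum_{v\to u}\max(0,\val(v)).
\end{equation}
\item[OC2] In the opposite order, put $u$ into the output $\bids$ if
$\val(u)\ge0$ and no successor of $u$ is in $\bids$.
\end{enumerate}

\subsection{The local ratio opportunity cost algorithm}

\lropcost{} is recursive. It works with \emph{current weights}, initially equal
to $w$. A node \emph{survives} until it is deleted.
\begin{enumerate}
\item[LR1] Delete each node whose current weight is at most $0$.
\item[LR2] If no node survives, return $\emptyset$.
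\item[LR3] Choose a surviving node $v$ with no surviving predecessor, called
the \emph{pivot}. Subtract its current weight from that of every surviving node
of $\Gamma(v)$, including $v$.
\item[LR4] Recurse on the surviving nodes.
\item[LR5] Add $v$ to the set obtained if that set contains no neighbor of $v$,
and return the result.
\end{enumerate}
Each pivot drops to weight $0$ and is deleted by the next call, so the
recursion ends. Both algorithms return independent sets by construction.

\subsection{Approximation ratios}

\begin{theorem}[Akcoglu \etal{} \cite{AADK}]
\label{theorem-main}
If $\bids$ is the output of \opcost{} or \lropcost{}, then
$w(I)\le\beta\,w(\bids)$ for every independent set $I$. Moreover, for every $G$
and every $0<\epsilon<1$, there are non-negative weights for which both outputs
have weight $1$ and some independent set has weight at least
$(1-\epsilon)\beta$.
\end{theorem}

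\begin{proof}
Consider \opcost{}. Let $R(v)=\Gamma(v)$ if $\val(v)>0$, and let $R(v)=\{v\}$
otherwise. Equation~(\ref{eqn-value}) says that $w(u)$ is the sum of $\val(v)$
over all $v$ with $u\in R(v)$. Hence, for every set $X$,
\begin{equation}
\label{eqn-identity}
w(X)=\sum_{v}\val(v)\,|X\cap R(v)|,
\end{equation}
and it is enough to check that each $v$ satisfies
\begin{equation}
\label{eqn-term}
\val(v)\,|I\cap R(v)|\;\le\;\beta\,\val(v)\,|\bids\cap R(v)|.
\end{equation}
If $\val(v)>0$, then $R(v)$ contains at most $\beta$ nodes of $I$ and, by OC2,
at least one node of $\bids$. If $\val(v)\le0$, then the left side is at most
$0$ and the right side is $0$, since $\bids$ has no node of negative value.
This proves the ratio for \opcost{}.

For \lropcost{}, we read $\val$ and $R$ off the run. For a pivot $v$, let
$\val(v)>0$ be the amount subtracted in LR3, and let $R(v)\subseteq\Gamma(v)$
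be the set it is subtracted from. For any other $v$, let $\val(v)\le0$ be its
current weight when deleted, and let $R(v)=\{v\}$. Now (\ref{eqn-identity})
holds because the weight of a node is what was subtracted from it plus what was
left. The check of (\ref{eqn-term}) is unchanged: $\bids$ contains only pivots,
and LR5 omits a pivot $v$ only in favor of a neighbor that was surviving when
$v$ was chosen, which lies in $R(v)$.

For tightness, take $v$ such that $\Gamma(v)$ contains an independent set of
size $\beta$. Give weight $1$ to $v$, weight $1-\epsilon$ to its successors,
and weight $0$ to the rest, so that this set weighs at least
$(1-\epsilon)\beta$. In either algorithm the three kinds of nodes get values
$1$, $-\epsilon$, and $0$. So the output contains $v$ and none of its
successors, and has weight $1$.
\end{proof}

Nodes of value zero contribute nothing to (\ref{eqn-identity}), so the proof
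does not depend on whether they may be selected. The two algorithms differ on
this point. If $G$ has three nodes of weight $1$ and edges $v\to a$ and
$v\to b$, then \opcost{} returns $\{a,b\}$ and \lropcost{} returns $\{v\}$.
Thus the statement that the outputs always agree \cite[Theorem~2]{AADK} needs a
common rule for ties. Theorem~\ref{theorem-main} applies to both algorithms as
originally defined.

\subsection{Running time}

For completeness we include the time bound of \cite{AADK}, counting each
arithmetic operation as one step.

\begin{theorem}
Both algorithms can be implemented in $O(|V|+|E|)$ time.
\end{theorem}

\begin{proof}
After a topological sort, \opcost{} reads each edge once per pass. For
\lropcost{}, update the weights in place, count the surviving predecessors of
each node, and keep a list of the surviving nodes whose count is zero. After
the first call, LR1 need only test nodes whose weights have just changed. A
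node is deleted once, is a pivot at most once, and is tested in LR5 at most
once, and each of these events takes one scan of its successors.
\end{proof}

\section{Auctions with budget constraints}
\label{section-budget}

Now suppose that we are also given groups of bids $S_1,\ldots,S_m$, with each
bid in at most $t$ groups. Each bid $u$ has a size $s(u)\ge0$ and each group
has a budget $b_i>0$. A set $X$ is \emph{feasible} if it is independent and
$s(X\cap S_i)\le b_i$ for all $i$. The only change to our analysis is that
membership in $R(v)$ becomes fractional.

\subsection{Unweighted constraints and light bids}

We treat two cases together, using a parameter $\lambda$.
\begin{enumerate}
\item \emph{Unweighted constraints} ($\lambda=1$): every size is $1$ and every
budget is an integer.
\item \emph{Light bids} ($\lambda=2$): $s(u)=w(u)\ge0$, and $w(u)\le b_i/2$
whenever $u\in S_i$.
\end{enumerate}
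In both cases a budget can block a bid only if a $1/\lambda$ fraction of it has
been spent. That is, for $v\in S_i$,
\begin{equation}
\label{eqn-full}
s(X\cap S_i)+s(v)>b_i\quad\mbox{implies}\quad s(X\cap S_i)\ge b_i/\lambda.
\end{equation}

The algorithms of \cite[Section~4]{AADK} charge for shared budgets at the rate
\[
h(v,u)=\lambda\,s(u)\sum_{i:\;u,v\in S_i}\frac{1}{b_i}.
\]
(For light bids we take $s(u)$ to be the original price, which is what the
budget limits, and not the current weight.) In \opcost{}, a node $v$ of
positive value now \emph{charges} every later node $u$: it deducts
$q(v,u)\val(v)$ from $u$, where $q(v,u)=1+h(v,u)$ if $v\to u$ and
$q(v,u)=h(v,u)$ otherwise. In \lropcost{}, a pivot $v$ of current weight
$\val(v)$ drops to $0$ and charges every other surviving node in the same way,
except that $q(v,u)=1$ if $v\to u$. On the way back, each algorithm accepts
those nodes of positive value that keep the accepted set feasible.

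\begin{theorem}
\label{theorem-budget}
For unweighted constraints or light bids, with each bid in at most $t$ groups,
the output $\bids$ of either algorithm satisfies
$w(I)\le(\beta+\lambda t)\,w(\bids)$ for every feasible set $I$.
\end{theorem}

\begin{proof}
As before, a node that \lropcost{} never uses as a pivot has as its value its
current weight when deleted. Let $r_v(v)=1$, let $r_v(u)=q(v,u)$ if $v$ charges
$u$, and let $r_v$ be $0$ elsewhere. Identity (\ref{eqn-identity}) becomes
\[
w(X)=\sum_v\val(v)\,r_v(X).
\]
A term with $\val(v)\le0$ is again at most $0$ for $X=I$ and equal to $0$ for
$X=\bids$. So let $\val(v)>0$. Then
\[
r_v(I)\le|I\cap\Gamma(v)|+\lambda\sum_{i:\;v\in S_i}\frac{s(I\cap S_i)}{b_i}
\le\beta+\lambda t,
\]
and it remains to see that $r_v(\bids)\ge1$. Let $X$ be the set already
accepted when $v$ is examined. Every node of $X$ was charged by $v$, and none
is a predecessor of $v$. If $v$ is accepted or has a successor in $X$, that one
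node contributes at least $1$ to $r_v(\bids)$. Otherwise the budget of some
group $S_i$ containing $v$ blocks it, and (\ref{eqn-full}) gives
$r_v(\bids)\ge\lambda\,s(X\cap S_i)/b_i\ge1$.
\end{proof}

Taking $\lambda=1$ gives the ratios of \cite{AADK} for unweighted constraints:
$\beta+1$ when the groups are disjoint and $\beta+t$ when they overlap.

\subsection{Weighted budget constraints}

Finally, suppose that the groups partition the bids, that $s=w$, and that
$0\le w(u)\le b_i$ for $u\in S_i$. Call $u\in S_i$ \emph{heavy} if
$w(u)>b_i/2$, and \emph{light} otherwise. Following \cite{AADK}, run either
algorithm once on the heavy bids, with an unweighted budget of $1$ per group,
and once on the light bids. Return the better output.

\begin{corollary}
Under these assumptions, the returned set is feasible and has at least a
$1/(2\beta+3)$ fraction of the largest feasible weight.
\end{corollary}

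\begin{proof}
A set of heavy bids respects the budgets exactly when it has at most one bid
per group, so both outputs are feasible. Let $W$ be the weight of the better
one. Deleting nodes does not increase $\beta$. By
Theorem~\ref{theorem-budget} with $t=1$, the heavy part of any feasible set
weighs at most $(\beta+1)W$ and its light part at most $(\beta+2)W$.
\end{proof}

\section{Further Research}
\label{section-open}

Akcoglu \etal{} ask how well overlapping weighted budgets can be handled.
Theorem~\ref{theorem-budget} gives the ratio $\beta+2t$ provided that every bid
is light in all of its groups. Without that assumption (\ref{eqn-full}) can
fail, and it would be interesting to find charges for which a term-by-term
comparison still works.

Identity (\ref{eqn-identity}) relies on revenue being additive. Chekuri and
Quanrud \cite{CQ} extend the two-pass method to submodular objectives. We do
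not know whether their analysis can be shortened in the same way.

\end{document}
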